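\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Zb}{{\mathbb Z}_\beta}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bO}{{\mathbf O}}
\begin{document}

\title{Symmetric Information Sources on a Bratteli Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information source on a $\beta$-regular Bratteli diagram has a tail filtration and, once the edges are indexed, a Vershik transformation. A source on the diagram of all strings is called symmetric if it is invariant under the automorphisms of the $\beta$-ary tree. Kieffer's simplicial grid sources are examples. For fixed $\beta$, we prove that two ergodic symmetric sources have isomorphic Vershik transformations if and only if they have isomorphic tail filtrations. Every ergodic source of positive entropy rate shares its tail filtration with a symmetric source, and so has a canonical Vershik transformation which is a complete invariant of that filtration. When the types of an ergodic symmetric source have entropy rate zero, its Vershik transformation is the product of the odometer and a Bernoulli shift exactly when the filtration of the types is standard. In particular, the sources of grids with mesh tending to zero are classified by entropy rate.
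\end{abstract}

\section{Introduction}

For memoryless sources, the isomorphism problem has a complete answer: by Ornstein's theorem \cite{ornstein}, the shift systems of two such sources are isomorphic when their entropies agree. A second classification theory, founded by Vershik \cite{vershik95,vershik17}, concerns decreasing sequences of sigma-fields, called filtrations. There the place of the Bernoulli shifts is taken by the standard filtration.

Several bridges between the two theories are known. Hoffman and Rudolph \cite{hr03} proved that if $T$ has entropy zero and the $[T,{\rm Id}]$ automorphism is Bernoulli, then the associated filtration is standard. They also showed that this implication fails for general dyadic endomorphisms \cite{hr02}. Fieldsteel and Hasfura-Buenaga \cite{fh} proved that every free ergodic action of $\bigoplus{\mathbb Z}/2{\mathbb Z}$ of positive entropy shares its filtration with an action of completely positive entropy. The idea of turning an obstruction to a weak equivalence into an obstruction to being Bernoulli goes back to Feldman \cite{feldman}.

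Our starting point is Kieffer's theory of sources on a regular Bratteli diagram \cite{kieffer}. Such a source is defined without ordering the edges, but its Vershik transformation needs an ordering. In Example 2.3 of \cite{kieffer}, a source on the diagram of a simplicial grid is converted into a new source by admitting all orderings, independently at every node of the tree of paths. We ask what the dynamical system of such a symmetrized source remembers. The answer is that it remembers exactly its tail filtration.

{\it Notation and Terminology.}
\begin{itemize}
\item An integer $\beta\geq2$ is fixed throughout. Logarithms are to base two, and $c_\beta=\log(\beta!)/(\beta-1)$. Alphabets are finite.
\item Probability spaces are standard, all maps and choices are measurable, and null sets are ignored.
\item $\Zb$ is the group of $\beta$-adic integers with Haar measure. The digits of $z\in\Zb$ are $z_0,z_1,\ldots$, and $z^{(n)}=\sum_{k<n}z_k\beta^k$. The {\it odometer} is the map $z\mapsto z+1$.
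\item $G_n$ is the automorphism group of the $\beta$-ary tree of depth $n$, acting on strings of length $\beta^n$. Thus an element of $G_{n+1}$ cuts a string $x$ into consecutive parts $x[0],\ldots,x[\beta-1]$ of equal length, applies a separate element of $G_n$ to each, and permutes the parts. A {\it type} is a $G_n$-orbit of strings.
\end{itemize}

\subsection{Bratteli-Vershik sources and their tail filtrations}

We recall the setting of \cite{kieffer}. A Bratteli diagram has finite vertex sets $V_0,V_1,\ldots$ and edges between consecutive levels. It is {\it $\beta$-regular} if each vertex above level $0$ has $\beta$ edges from below, and these can be indexed by $0,\ldots,\beta-1$ so that distinct vertices have distinct ordered lists of lower neighbors. A {\it source} $\mu$ is a sequence of probability distributions $\mu_n$ on $V_n$ such that descending from a $\mu_{n+1}$-distributed vertex along a uniformly chosen edge gives a $\mu_n$-distributed vertex. Its entropy rate is $H_\infty(\mu)=\lim\beta^{-n}H(\mu_n)$.

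Let $X_n(\omega)$ be the level $n$ vertex of an infinite path $\omega=(\omega_0,\omega_1,\ldots)$. The measure $P_\mu$ gives mass $\beta^{-n}\mu_n(v)$ to each initial path ending at $v\in V_n$. The indices of the edges of $\omega$ are the digits of its {\it address} $z(\omega)\in\Zb$. The {\it Vershik transformation} sends $\omega$ to the path which has address $z(\omega)+1$ and eventually agrees with $\omega$. We write $\Sigma(\mu)$ for the resulting measure-preserving system. Its entropy is $H_\infty(\mu)$ \cite[Thm.\ 3.5]{kieffer}, and $\mu$ is {\it ergodic} if $\Sigma(\mu)$ is.

{\it Definition: Tail isomorphism.} The {\it tail filtration} of $\mu$ is the sequence ${\cal F}_n=\sigma(\omega_n,\omega_{n+1},\ldots)$. Two sources are {\it tail isomorphic} if an isomorphism of their path probability spaces matches their sigma-fields ${\cal F}_n$ for every $n$. A source is {\it standard} if it is tail isomorphic to the source on the $\beta$-regular diagram with one vertex at each level.

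In general, tail isomorphism does not imply isomorphism of systems. The source in Example 1.1 of \cite{kieffer} is standard, but its system is the Thue--Morse system and not the odometer.

\subsection{Symmetric sources}

The diagram $D_\beta(A)$ has $V_n=A^{\beta^n}$, and edge number $i$ into $x$ comes from $x[i]$.

{\it Definition: Symmetric source and type source.} A source $\tau$ on $D_\beta(A)$ is {\it symmetric} if $\tau_n$ is $G_n$-invariant for every $n$. The types form a $\beta$-regular diagram $\bar D_\beta(A)$, in which the type of $x$ receives one edge from the type of each $x[i]$. Summing $\tau_n$ over each type gives a source $\bar\tau$ on $\bar D_\beta(A)$, the {\it type source} of $\tau$. Every source on $\bar D_\beta(A)$ is the type source of exactly one symmetric source.

Measures with a similar symmetry occur in the theory of random substitutions \cite{gm}.

{\bf Example 1.1.} A memoryless source is symmetric. Its system is the product of the odometer and a Bernoulli shift.

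{\bf Example 1.2.} A {\it $\beta$-admissible grid} is a sequence of finite simplicial complexes $K_n$ in a Euclidean space, each subdividing the preceding one, such that each vertex $x$ of $K_{n+1}$ is the average of a multiset $M(x)$ of $\beta$ vertices of one simplex of $K_n$. Let $A$ be the vertex set of $K_0$. Start from a vertex $x$ of $K_n$ and repeatedly replace each symbol $y$ by the members of $M(y)$, in any order. The strings in $A^{\beta^n}$ so obtained form one type, and each has average $x$. For $\theta$ in the underlying space, let $p_{\theta|K_n}(x)$ be the barycentric coordinate of $\theta$ at $x$. The {\it grid source} $\tau^\theta$ of \cite[Ex.\ 2.3]{kieffer} spreads this mass uniformly over the type of $x$. It is symmetric. Entropy rates of such sources are studied in \cite{catalog}.

\subsection{Organization of Paper}

We prove five theorems. Section 2 develops the language for them, and Sections 3 and 4 supply the two main tools. The first three theorems are proved in Section 5.

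{\bf Theorem 1.3: Rigidity Theorem.} {\it For ergodic symmetric sources $\tau$ on $D_\beta(A)$ and $\tau'$ on $D_\beta(A')$, the following are equivalent.}
\begin{itemize}
\item {\bf (a):} {\it $\Sigma(\tau)$ and $\Sigma(\tau')$ are isomorphic.}
\item {\bf (b):} {\it Some isomorphism of $\Sigma(\tau)$ onto $\Sigma(\tau')$ preserves addresses.}
\item {\bf (c):} {\it $\tau$ and $\tau'$ are tail isomorphic.}
\end{itemize}

{\bf Theorem 1.4: Symmetric Model Theorem.} {\it Every ergodic source $\mu$ of positive entropy rate on a $\beta$-regular diagram is tail isomorphic to a symmetric source $\tau$. The isomorphism class of $\Sigma(\tau)$ depends only on $\mu$, and is a complete invariant for tail isomorphism of such sources.}

The next result says how much of a source can be recovered from its symmetrization.

{\bf Theorem 1.5: Type Source Theorem.} {\it Let $\tau,\tau'$ be ergodic symmetric sources with $H_\infty(\bar\tau)=H_\infty(\bar\tau')$. Then $\Sigma(\tau)$ and $\Sigma(\tau')$ are isomorphic if and only if $H_\infty(\tau)=H_\infty(\tau')$ and $\bar\tau,\bar\tau'$ are tail isomorphic. Moreover, every ergodic source on a $\beta$-regular diagram is tail isomorphic to a type source.}

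The last two theorems are proved in Section 6. The one-point system counts as a Bernoulli shift.

{\bf Theorem 1.6: Bernoulli Criterion.} {\it Let $\tau$ be an ergodic symmetric source.}
\begin{itemize}
\item {\bf (a):} {\it The Pinsker factor (the largest factor of entropy zero) of $\Sigma(\tau)$ is the odometer.}
\item {\bf (b):} {\it Suppose $H_\infty(\bar\tau)=0$. Then $\Sigma(\tau)$ is isomorphic to the product of the odometer and a Bernoulli shift if and only if $\bar\tau$ is standard.}
\end{itemize}

{\bf Theorem 1.7: Grid Source Theorem.} {\it For any $\beta$-admissible grid whose mesh tends to zero, and any $\theta$, the system $\Sigma(\tau^\theta)$ is isomorphic to the product of the odometer and a Bernoulli shift. Hence the entropy rate is a complete isomorphism invariant for these systems.}

{\bf Remarks.}
\begin{itemize}
\item Theorems 1.4 and 1.6(a) give a counterpart of the theorem of \cite{fh} for Vershik transformations. The new feature is that the representative is unique.
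\item An isomorphism in Theorem 1.3(a) may add a $\beta$-adic constant to the address, and then it need not respect the tail filtrations. Section 4 uses the symmetry to build a different isomorphism which does.
\item The entropy hypothesis in Theorem 1.6(b) is needed. Since $\log|G_n|\leq c_\beta\beta^n$, a memoryless source of entropy greater than $c_\beta$ has a type source of positive entropy rate. By Lemma 2.1, that type source is not standard.
\end{itemize}

\section{Some Hierarchy Theory}

It is convenient to describe filtrations without reference to a diagram.

{\it Definitions.} A {\it hierarchy} $\bX$ is a probability space $X$ with a measurable partition into {\it $n$-blocks} for each $n\geq0$. The $0$-blocks are points, each $(n+1)$-block is the union of $\beta$ $n$-blocks (its {\it children}), and the conditional measures on blocks are uniform.
\begin{itemize}
\item $[x]_n$ is the $n$-block of $x$, and $[x]=\bigcup_n[x]_n$ is its {\it orbit}. ${\cal F}_n$ is the sigma-field of measurable unions of $n$-blocks. Averaging over $n$-blocks is the conditional expectation $E_n$ given ${\cal F}_n$. The hierarchy is {\it ergodic} if $\bigcap_n{\cal F}_n$ is trivial.
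\item A {\it tree map} between two $n$-blocks is a bijection carrying blocks onto blocks.
\item A {\it factor map} $p:\bX\to\bY$ is a measure-preserving map taking $[x]_n$ bijectively onto $[p(x)]_n$ for all $n$. An {\it isomorphism} is an invertible factor map. This is the same thing as an isomorphism of the filtrations $({\cal F}_n)$.
\end{itemize}

A source $\mu$ has the hierarchy $\bX_\mu$ in which an $n$-block consists of paths agreeing from level $n$ on. Tail isomorphism of $\mu$ and $\nu$ means $\bX_\mu\cong\bX_\nu$. Let $\bO$ be the hierarchy on $\Zb$ in which an $n$-block consists of the points with given digits $z_n,z_{n+1},\ldots$. Then $\mu$ is standard if and only if $\bX_\mu\cong\bO$.

An {\it address} on $\bX$ is a factor map $z:\bX\to\bO$. It amounts to an ordering of the children of every block, so addresses exist. An address defines an automorphism $T_z$ of $X$ by the conditions $T_zx\in[x]$ and $z(T_zx)=z(x)+1$. Its orbits are the sets $[x]$, so $T_z$ is ergodic if and only if $\bX$ is. Conversely, every extension of the odometer is a hierarchy with an address, and factor maps over the odometer are factor maps of hierarchies.

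\subsection{Entropy}

Let $\xi$ be a function on $X$ with finitely many values. Write $\xi_n^z(x)$ for the string of values of $\xi$ on $[x]_n$, read in the order given by $z$. Its type $\bar\xi_n(x)$ does not depend on $z$. The laws of the $\xi_n^z$ form a source whose system is the factor of $T_z$ generated by $\xi$ and $z$. As the odometer has entropy zero,
\begin{equation}\label{ent}
h(T_z,\xi)=\lim_{n\to\infty}\beta^{-n}H(\xi_n^z).
\end{equation}
Part (c) of the following lemma is a form of the known invariance of entropy under Vershik's equivalence \cite{vershik95,heicklen}.

{\bf Lemma 2.1.} {\it Let $z,z'$ be addresses on $\bX$, and let $m\geq0$.}
\begin{itemize}
\item {\bf (a):} {\it There is an automorphism $u$ of $\bX$ such that $z'\circ u$ and $z$ have the same first $m$ digits.}
\item {\bf (b):} {\it If $z$ and $z'$ have the same first $m$ digits, then $h(T_z,\xi)\leq h(T_{z'},\xi)+c_\beta\beta^{-m}$ for every finite-valued $\xi$.}
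\item {\bf (c):} {\it $h(T_z)=h(T_{z'})$. We denote this number by $h(\bX)$.}
\end{itemize}

{\it Proof.} For (a), let $u$ map each $m$-block to itself by the tree map taking the first order to the second. In (b), $\xi_n^z$ is determined by $\xi_n^{z'}$ and one permutation of $\beta$ objects for each block of level greater than $m$ in $[x]_n$. There are fewer than $\beta^{n-m}/(\beta-1)$ such blocks, so (\ref{ent}) applies. Since $T_{z'\circ u}=u^{-1}T_{z'}u$, parts (a) and (b) give $h(T_z)\leq h(T_{z'})+c_\beta\beta^{-m}$ for all $m$. Part (c) follows by symmetry.

\subsection{Bernoulli Extensions}

Let $\tau$ be a symmetric source. For an $n$-block $b$ of $\bX$, transport $\tau_n$ to $A^b$ by a tree map. By symmetry, the result does not depend on the tree map, and these measures are consistent. They define a random labeling $w\in A^{[x]}$. The pairs $(x,w)$ form a hierarchy $\bX[\tau]$ with blocks $[x]_n\times\{w\}$. In particular $\bO[\tau]=\bX_\tau$: a path corresponds to its address $z$ and the labeling which spells $X_n$ on $[z]_n$.

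If $\tau$ is memoryless with entropy $s\in[0,\infty)$, we write $\bX\times B_s$ for $\bX[\tau]$. For any address $z$ on $\bX$, its transformation is the product of $T_z$ and a Bernoulli shift $B_s$ of entropy $s$. So it is ergodic if $\bX$ is, and its entropy is $h(\bX)+s$. By Ornstein's theorem it depends only on $\bX$ and $s$, and $(\bX\times B_s)\times B_t\cong\bX\times B_{s+t}$. A factor map $\bZ\to\bX$ is called {\it Bernoulli} if some isomorphism $\bZ\cong\bX\times B_s$ turns it into the projection.

We use three published results on ergodic automorphisms of finite entropy.
\begin{itemize}
\item {\bf (f.1)} (Thouvenot \cite{thouvenot}). A factor of $S\times B_s$ containing $S$ is isomorphic, over $S$, to some $S\times B_t$. Hence, for ergodic hierarchies of finite entropy, if the composite of factor maps $\bZ\to\bW\to\bX$ is Bernoulli, then so is $\bW\to\bX$.
\item {\bf (f.2)} (Austin \cite[Thm.\ A]{austin}). If $S_0$ is a factor of $S$ and $\epsilon>0$, then $S$ splits as $S_1\times B_s$, where $S_1$ contains $S_0$ and $h(S_1)<h(S_0)+\epsilon$. Taking $S_0$ to be the odometer, every ergodic hierarchy of finite entropy is isomorphic to some $\bX_1\times B_s$ with $h(\bX_1)<\epsilon$.
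\item {\bf (f.3)} (\cite[Prop.\ 16.1]{austin}). If $S\times B_s\cong S'\times B_s$, then $S\cong S'$.
\end{itemize}

Suppose that for each block $b$ of positive level we are given a set $Q(b)$ of orderings of its children, whose cardinality divides $\beta!$. Choose a uniform element of $Q(b)$, independently for all such blocks in $[x]$. Adjoining these choices to $x$ gives a hierarchy $\bX^Q$, on which the chosen orderings define a {\it new address}.

{\bf Lemma 2.2.} {\it If $\bX$ is ergodic with finite entropy, then the projection $\bX^Q\to\bX$ is Bernoulli.}

{\it Proof.} Fix an address on $\bX$, and assign to each block $b$ of positive level the last point of its first child. Distinct blocks receive distinct points. Label all points independently and uniformly with $\beta!$ symbols, and use the label of the point assigned to $b$ to make the choice in $Q(b)$. This places $\bX^Q$ between $\bX\times B_{\log\beta!}$ and $\bX$. Apply (f.1).

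{\bf Lemma 2.3.} {\it A symmetric source $\tau$ is ergodic if and only if $\bar\tau$ is. In that case $\bX_\tau\cong\bX_{\bar\tau}\times B_s$, where $s=H_\infty(\tau)-H_\infty(\bar\tau)$.}

{\it Proof.} Each block of $\bX_{\bar\tau}$ carries a type, and each point carries a letter. Fix an indexing of $\bar D_\beta(A)$. Let $Q(b)$ consist of the orderings in which children of equal type keep their old relative order. Its cardinality is a multinomial coefficient, so it divides $\beta!$.

Read the letters of an $n$-block in the new order. By induction on $n$, this is a bijection from the possible choices inside the block onto the strings of its type. Hence the string read on $[x]_n$ has law $\tau_n$. The new position of $x$ in the block is uniform and independent of this string. The string and the new position together determine the choices inside the block and the first $n$ edges of $x$. Thus $\bX_{\bar\tau}^Q\cong\bX_\tau$. In particular $\bX_{\bar\tau}$ is a factor of $\bX_\tau$, and Lemma 2.2 gives the rest.

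\section{Cancellation Theorem}

This section proves the analogue of (f.3) for hierarchies.

{\bf Theorem 3.1.} {\it Let $\bX,\bY$ be ergodic hierarchies of the same finite entropy. If $\bX\times B_s\cong\bY\times B_s$ for some finite $s$, then $\bX\cong\bY$.}

In positive entropy we adapt the weak Pinsker argument behind (f.3). In entropy zero, (f.3) is proved by passing to Pinsker factors. That argument is not available here, because the Pinsker factor of $T_z$ depends on $z$. We use concentration of measure instead, followed by a category argument in the manner of Burton and Rothstein \cite{br}.

For types $v,v'$ of the same length, let $\rho(v,v')$ be the least normalized Hamming distance between a string in $v$ and a string in $v'$. This is Vershik's metric.

{\bf Lemma 3.2.} {\it Let $\eta$ be a finite-valued function on $\bX\times B_s$ with $H(\bar\eta_n)=o(\beta^n)$. Let $\zeta,\zeta'$ consist of the same random $x\in X$ and two conditionally independent labelings. Then $E\,\rho(\bar\eta_n(\zeta),\bar\eta_n(\zeta'))\to0$.}

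{\it Proof.} Let $\epsilon>0$. Choose $m$ and a function $\gamma$ with values in the range of $\eta$, depending only on $x$ and the labels in $[x]_m$, such that $\Pr\{\gamma\neq\eta\}<\epsilon$. Then $E\rho(\bar\gamma_n,\bar\eta_n)<\epsilon$ for all $n$. By the entropy hypothesis and Markov's inequality, there are sets ${\cal V}_n$ of types with $\log|{\cal V}_n|=o(\beta^n)$ and $\Pr\{\bar\eta_n\in{\cal V}_n\}\to1$.

For a type $v$, put $F_v=\rho(\bar\gamma_n,v)$. Given $x$, this is a function of $\beta^{n-m}$ independent variables, namely the labelings of the $m$-blocks in $[x]_n$. Changing one of them changes $F_v$ by at most $\beta^{m-n}$. The bounded differences inequality \cite{mcdiarmid} gives
$$\Pr\{|F_v-E[F_v\mid x]|>\epsilon\}\leq2\exp(-2\epsilon^2\beta^{n-m}).$$
Take a union bound over ${\cal V}_n$. With probability tending to one, $F_v(\zeta')\leq F_v(\zeta)+2\epsilon$ holds for $v=\bar\eta_n(\zeta)$. On this event,
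$$\rho(\bar\eta_n(\zeta'),\bar\eta_n(\zeta))\leq\rho(\bar\eta_n(\zeta'),\bar\gamma_n(\zeta'))+\rho(\bar\gamma_n(\zeta),\bar\eta_n(\zeta))+2\epsilon.$$
So the upper limit of the expectation is at most $4\epsilon$.

{\it Proof of Theorem 3.1 Part 1.} Suppose the common entropy $h$ is positive. By (f.2), $\bX$ and $\bY$ have Bernoulli factor maps onto hierarchies $\bX_1$ and $\bY_1$ of entropy less than $h/3$. Hence $\bZ=\bX\times B_s$ has Bernoulli factor maps $p:\bZ\to\bX_1$ and $q:\bZ\to\bY_1$. Pull back addresses from $\bX_1$ and $\bY_1$ to addresses $z$ and $z'$ on $\bZ$. Choose $m$ with $c_\beta\beta^{-m}<h/3$. Replacing $q$ by $q\circ u$ as in Lemma 2.1(a), we may assume that $z$ and $z'$ have the same first $m$ digits.

The factor of $T_z$ generated by $p$ and $q$ contains $z$. It is therefore a factor hierarchy $\bW$ of $\bZ$, and $p,q$ descend to factor maps on $\bW$. For finite-valued $\xi$ on $X_1$ and $\eta$ on $Y_1$, Lemma 2.1(b) gives
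$$h(T_z,(\xi\circ p,\eta\circ q))\leq h(\bX_1)+h(\bY_1)+c_\beta\beta^{-m}.$$
Thus $h(\bW)<h$. By (f.1), $\bW$ is Bernoulli over both $\bX_1$ and $\bY_1$. Consequently
$$\bX\cong\bX_1\times B_{h-h(\bX_1)}\cong\bW\times B_{h-h(\bW)}\cong\bY_1\times B_{h-h(\bY_1)}\cong\bY.$$

{\it Proof of Theorem 3.1 Part 2.} Suppose the common entropy is zero. We have Bernoulli factor maps $p:\bZ\to\bX$ and $q:\bZ\to\bY$. The couplings of $X$ and $Y$ form a compact metrizable space under convergence on measurable rectangles. For an automorphism $u$ of $\bZ$, let $\lambda_u$ be the law of $(p,q\circ u)$. Let $\cal J$ be the closure of the set of all $\lambda_u$. Since $\lambda_u$ is also the law of $(p\circ u^{-1},q)$, the roles of $X$ and $Y$ are symmetric.

For finite-valued $\eta$ on $Y$ and $\epsilon>0$, let $U(\eta,\epsilon)$ be the set of $\lambda\in{\cal J}$ such that $\lambda\{\phi(x)\neq\eta(y)\}<\epsilon$ for some finite-valued $\phi$ on $X$. This set is open. We claim that it is dense.

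It suffices to approximate each $\lambda_u$. Replacing $q$ by $q\circ u$, we may take $u$ to be the identity. A basic neighborhood is specified by the joint law of two finite-valued functions, one on $X$ and one on $Y$. Call the first $\xi$. Refining $\eta$ only shrinks $U(\eta,\epsilon)$, so we may take the second to be $\eta$. Regard $\xi$ and $\eta$ as functions on $Z$. Let $\Delta_n(\zeta)$ be the total variation distance between the law of $(\xi,\eta)$ and its empirical law on $[\zeta]_n$. By ergodicity, $E\Delta_n\to0$.

Identify $\bZ$ with $\bX\times B_s$ over $\bX$, and fix an address $z$ on $\bX$. Given $n$ and a sequence of labels $(w_i)_{i\in{\mathbb Z}}$, define $\sigma:X\to Z$ as follows. If $x_0$ is the first point of $[x]_n$, then $\sigma(x)$ is $x$ together with the labeling $T_z^ix_0\mapsto w_i$. The map $\sigma$ takes $n$-blocks onto $n$-blocks, and $p\circ\sigma$ is the identity. If $(w_i)$ is drawn from the Bernoulli shift independently of $\zeta$, then $\zeta$ and $\zeta'=\sigma(p\zeta)$ are as in Lemma 3.2. That lemma applies because $h(\bY)=0$. By Fubini's theorem, we can fix one sequence for each $n$ so that the resulting maps $\sigma_n$ satisfy
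\begin{equation}\label{templ}
E\big[\rho(\bar\eta_n(\zeta),\bar\eta_n(\sigma_np\zeta))+\Delta_n(\sigma_np\zeta)\big]\to0.
\end{equation}

Put $\phi_n=\eta\circ\sigma_n$. On each $n$-block of $Z$, choose a tree map $u_n$ of the block onto itself which minimizes the number of points where $\eta\circ u_n\neq\phi_n\circ p$. Then $u_n$ is an automorphism of $\bZ$. The first term of (\ref{templ}) shows that $\Pr\{\eta\circ u_n\neq\phi_n\circ p\}\to0$. So $\lambda_{u_n}\in U(\eta,\epsilon)$ for large $n$. The law of $(\xi,\phi_n)$ is the mean of the empirical laws of $(\xi,\eta)$ on the blocks $[\sigma_nx]_n$. By the second term of (\ref{templ}), it converges to the law of $(\xi,\eta)$. Hence so does the law of $(\xi,\eta\circ u_n)$, and the claim is proved.

Apply Baire's theorem to the sets $U(\eta,1/k)$, with $\eta$ in a countable generating family, and to the corresponding sets with $X$ and $Y$ exchanged. We obtain $\lambda\in{\cal J}$ carried by the graph of an isomorphism $\psi:X\to Y$ of probability spaces. Factor maps commute with block averages, so every $\lambda_u$ satisfies
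$$\int(E_nf)(x)\,g(y)\,d\lambda_u=\int f(x)\,(E_ng)(y)\,d\lambda_u$$
for bounded $f,g$. This identity passes to the closure $\cal J$. For $\lambda$ it says that $E_n(g\circ\psi)=(E_ng)\circ\psi$. Hence $\psi$ matches the sigma-fields ${\cal F}_n$, and $\bX\cong\bY$.

\section{Synchronization of Addresses}

Fix $a\in\Zb\setminus{\mathbb Z}$ with $a_0\neq0$. Each orbit $z+{\mathbb Z}$ carries two systems of blocks. Those of $\bO$ are of the {\it first kind}, and their translates by $a$ are of the {\it second kind}.

{\it Definition.} An {\it arrangement} is a measure-preserving map $f:\Zb\to\Zb$ which takes almost every orbit bijectively onto an orbit. Arrangements $f,f'$ are {\it adjacent} if one of the following holds.
\begin{itemize}
\item {\bf (g.1):} On each orbit, and for each $n$, the $n$-blocks of the first kind pull back to the same partition under $f$ and under $f'$.
\item {\bf (g.2):} The same is true for blocks of the second kind.
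\item {\bf (g.3):} $f'(z)-f(z)\in{\mathbb Z}$ for almost every $z$.
\end{itemize}
Two arrangements are {\it linked} if they are joined by a finite chain of adjacent arrangements.

{\bf Theorem 4.1.} {\it The identity is linked to the reflection $r(z)=a-1-z$.}

The reflection $r$ interchanges the two kinds of blocks. The difficulty is to treat infinitely many levels with a chain of finite length.

\subsection{Pieces and Swaps}

For $n\geq1$, cut each orbit at the ends of the $n$-blocks of both kinds. The resulting intervals are the {\it $n$-pieces}. A piece has {\it color} $0$ if $z^{(n)}<a^{(n)}$ on it, and color $1$ otherwise. Both colors occur because $a_0\neq0$, and they alternate. Two consecutive $n$-pieces form an $n$-block, of the first kind if the colors are $0,1$ and of the second kind if they are $1,0$. For almost every $z$, the pieces containing $z$ exhaust its orbit.

An $(n+1)$-piece is the union of $2d+1$ $n$-pieces, its {\it children}, of which the first and last have its color. Here $d=a_n$ for color $0$ and $d=\beta-1-a_n$ for color $1$. The piece is {\it branching} if $d\geq1$. At each level greater than one, at least one color is branching. Since $a\notin{\mathbb Z}$, each color is branching at infinitely many levels.

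A {\it swap} exchanges, by translation, two $n$-blocks of one kind which lie in the same $(n+1)$-block of that kind. It fixes all other points, and it maps every block of its own kind onto a block. A permutation of the $k$-pieces will always preserve colors and move each $k$-piece by a translation.

{\bf Lemma 4.2.} {\it Consider symbols $u_0,w_0,u_1,\ldots,w_{q-1},u_q$ and the permutations
$$g_i=(u_{i-1}\,u_i)(w_{i-1}\,w_i),\qquad g_i'=(w_{i-1}\,w_i)(u_i\,u_{i+1}).$$
If $1\leq j'\leq j\leq q-1$, then $g_1,\ldots,g_j,g'_{j'},\ldots,g'_{q-1}$ generate all even permutations which preserve the set of $u$'s.}

{\it Proof.} The generators induce all adjacent transpositions of the $u$'s, and also of the $w$'s. The product $g_jg_j'$ is a $3$-cycle of $u$'s. By conjugation, the group contains all such $3$-cycles, and so all even permutations of the $u$'s alone. Any even permutation preserving the set of $u$'s can be reduced to one of these by a product of generators.

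{\bf Lemma 4.3.} {\it Let $L=(2\beta^2)!$, and let $I$ be an $n$-piece with $n\geq2$.}
\begin{itemize}
\item {\bf (a):} {\it Every even permutation of the children of $I$ is a product of at most $L$ swaps of $(n-1)$-blocks contained in $I$.}
\item {\bf (b):} {\it Suppose $n\geq3$, $I$ is branching, and $C$ is a branching child of $I$. Let $I^+$ be either $n$-piece next to $I$. Some product of at most $L$ swaps, of $(n-1)$-blocks and $(n-2)$-blocks contained in $I\cup I^+$, equals a transposition of two children of $C$ followed by a transposition of two children of $I$.}
\end{itemize}

{\it Proof.} In both parts the swaps permute at most $2\beta^2$ pieces, so any product of them can be shortened to length at most $L$. We may therefore ignore length.

Let $I$ have $2d+1$ children. Part (a) is trivial if $d\leq1$. Otherwise it is Lemma 4.2 with $q=d$, $j'=1$ and $j=d-1$.

For (b), first consider any branching $(n-1)$-piece $C$, with neighbors $C^-$ and $C^+$. Each neighbor has $2e+1$ children, where $e\leq\beta-2$ because $C$ is branching. List the $(n-2)$-pieces in $C^-CC^+$ as $u_0,w_0,\ldots,u_q$, with $q=\beta+e$. Since $C^-C$ is a block, $g_1,\ldots,g_{\beta-1}$ are swaps. Since $CC^+$ is a block, $g'_{e+1},\ldots,g'_{q-1}$ are swaps. The exchange $(C^-\,C^+)$ consists of $2e+1$ transpositions of $(n-2)$-pieces. Let $t_C$ transpose two children of $C$ of the same color. By Lemma 4.2,
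\begin{equation}\label{triple}
(C^-\,C^+)\,t_C\ \mbox{ is a product of swaps inside }C^-CC^+.
\end{equation}

Now suppose $I^+$ lies to the right of $I$; the other case is the mirror image. List the $(n-1)$-pieces in the block $II^+$ as $U_0,W_0,\ldots,U_{\beta-1},W_{\beta-1}$, so that $I$ ends with $U_d$. Each $h_i=(U_{i-1}\,U_i)(W_{i-1}\,W_i)$ is a swap. There are three cases.
\begin{itemize}
\item If $C=W_i$, then $i<d$ and (\ref{triple}) is the required product.
\item If $C=U_i$ with $i\geq1$, multiply (\ref{triple}) on the left by $h_i$ to get $(U_{i-1}\,U_i)\,t_C$.
\item If $C=U_0$, then $U_1$ is also branching. Conjugate the product just found for $U_1$ by $h_1$.
\end{itemize}

\subsection{Portraits}

Let $1=k_0<k_1<\cdots$ be a sequence of levels. A {\it portrait} $\pi$ assigns to each $k_{j+1}$-piece $I$ a permutation $\pi_I$ of the $k_j$-pieces $C$ contained in $I$. Define permutations $f_I$ of the points of $I$ by taking the identity at level $1$ and
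$$f_I=\pi_I\circ\bigcup_Cf_C.$$
The map $\pi_I$ translates each $C$ by a multiple of $\beta^{k_j}$. Hence $f_I(z)$ converges in $\Zb$, as $I$ runs through the pieces containing $z$, to a limit $f(z)$. On a $k_j$-piece $I$, the map $f$ is $f_I$ followed by translation by an element of $\beta^{k_j}\Zb$. It follows that $f(z)$ is uniform modulo $\beta^{k_j}$, and that $f$ maps $k_j$-pieces bijectively onto $k_j$-pieces. So $f$ is an arrangement. We call two portraits linked if their arrangements are.

A portrait is {\it fine} if it uses all levels. A fine portrait induces a portrait for every sequence of levels as above, with the same arrangement.

{\bf Lemma 4.4.} {\it Let $\pi,\pi'$ be portraits with the same levels. Call a permutation of a $k_{j+1}$-piece pure if it is a product of swaps of a single kind, of blocks of level at least $k_j$ contained in that piece. If each $\pi'_I\pi_I^{-1}$ is a product of at most $M$ pure permutations, with $M$ independent of $I$, then $\pi$ and $\pi'$ are linked.}

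{\it Proof.} For each level and color there are only finitely many permutations up to translation, so the factorizations can be chosen measurably. Inserting identity factors, we may assume that there are $2M$ factors and that their kinds alternate in the same way for every $I$. Treating one factor at a time, we may then assume that all the $\pi'_I\pi_I^{-1}$ are pure and of one kind. We have
$$f_I'f_I^{-1}=(\pi'_I\pi_I^{-1})\;\pi_I\Big(\bigcup_Cf'_Cf_C^{-1}\Big)\pi_I^{-1}.$$
A block contained in a $k_j$-piece $C$ has level less than $k_j$. Hence conjugation by $\pi_I$ turns a swap inside $C$ into a swap of the same kind. By induction, every $f'_If_I^{-1}$ is a product of swaps of the given kind. So for $z,z'\in I$, the points $f_I(z),f_I(z')$ share an $n$-block of that kind if and only if $f'_I(z),f'_I(z')$ do. Taking $I$ of level at least $n$, we obtain (g.1) or (g.2).

\subsection{Proof of Theorem 4.1}

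The {\it parity function} of a fine portrait assigns to each piece $I$ the parity of $\pi_I$ as a permutation of the children of $I$. By Lemmas 4.3(a) and 4.4, fine portraits with the same parity function are linked.

A branching piece $I$ of level at least $3$ has children of both colors, so it has a branching child. Let $\kappa(I)$ be the first one.

{\it Part 1.} Let $\cal M$ be a measurable set of branching pieces of level at least $3$. We show that every fine portrait is linked to a fine portrait whose parity function differs from its own by
$$\sum_{I\in{\cal M}}({\bf 1}_{\{I\}}+{\bf 1}_{\{\kappa(I)\}})\pmod 2.$$

For a color $i$, let $n_1<n_2<\cdots$ be the levels, at least $3$, at which $i$ is branching. Split $\cal M$ into six parts, to be treated in succession. We may thus assume that all its members have color $i$, and that their levels are numbers $n_j$ with $j$ in one residue class modulo $3$. Pass to the induced portrait whose levels are $1$ and the numbers $n_j-2$ for these $j$.

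Fix such a $j$, and let $J$ be a piece of level $n_{j+3}-2$. This level is at least $n_{j+1}$. Every $n_j$-piece of color $i$ in $J$ has a neighbor in $J$. Indeed, otherwise all its ancestors up to $J$ would have a single child and color $i$, which is impossible at level $n_{j+1}$.

For each $I\in{\cal M}$ of level $n_j$ in $J$, apply Lemma 4.3(b) to the piece $\pi_J(I)$ and its child $\pi_J(\kappa(I))$. Use the right neighbor, unless $\pi_J(I)$ is the last $n_j$-piece of $J$, in which case use the left neighbor. Let $g_J$ be the product of the resulting permutations. The blocks formed with right neighbors are disjoint, so their swaps can be performed in parallel, using at most $2L$ pure permutations. The last piece needs at most $L$ more. By Lemma 4.4, replacing every $\pi_J$ by $g_J\pi_J$ gives a linked portrait. It is induced by a fine portrait, obtained from the original one by multiplying $\pi_I$ and $\pi_{\kappa(I)}$ by a transposition for each $I\in{\cal M}$. This proves the assertion.

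{\it Part 2.} Let $\epsilon(I)$ be the parity of the permutation which reverses the order of the children of $I$. For $I$ of level $n\geq3$, take the maximal chain $I=I_0,I_1,I_2,\ldots$ with $I_{t-1}=\kappa(I_t)$. This chain is almost surely finite. Indeed, an $N$-piece has at most one iterated $\kappa$-image at level $n$. So the points whose $n$-piece has a chain reaching level $N$ have measure at most $2\beta^{n-N}$.

Let $\cal M$ consist of the pieces $I$ for which $\sum_t\epsilon(I_t)$ is odd. A piece that is not branching has a chain consisting of itself and has $\epsilon(I)=0$, so it is not in $\cal M$. Apply Part 1 to the identity portrait. At a piece $I$ of level at least $3$, the new parity is ${\bf 1}_{\cal M}(I)+{\bf 1}_{\cal M}(I_1)$, the second term being absent if $I_1$ does not exist. This equals $\epsilon(I)$ modulo $2$.

The identity is therefore linked to the arrangement $f$ of a fine portrait which reverses the children of every piece of level at least $3$. Let $I$ be the $n$-piece of $z$, with $n\geq3$. Then $f_I(z)$ lies in the same $2$-piece as the mirror image of $z$ in $I$. For either color, this mirror image is congruent to $a-1-z$ modulo $\beta^n$. Thus, for every $n$, the difference $f(z)-r(z)$ is congruent modulo $\beta^n$ to an integer of absolute value less than $\beta^2$. So it is an integer, and $f$ is adjacent to $r$ by (g.3). Theorem 4.1 is proved.

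\section{Classification Theorems}

\subsection{Proof of Theorem 1.3}

{\it Part 1: (a) implies (b).} Let $\phi:\Sigma(\tau)\to\Sigma(\tau')$ be an isomorphism. The function $z-z\circ\phi$ is invariant, so it equals a constant $a\in\Zb$. Composing $\phi$ with a power of the Vershik transformation changes $a$ by any desired integer. We are finished if $a\in{\mathbb Z}$. Otherwise we may assume $a_0\neq0$, and Section 4 applies.

For an arrangement $f$, define a system $\Sigma_f(\tau)$ as follows. Choose $z\in\Zb$ uniformly, choose a labeling $w$ of the orbit of $f(z)$ as in $\bO[\tau]$, and record $(z,w\circ f)$. The transformation adds $1$ to $z$ and leaves the labeling $w\circ f$ of $z+{\mathbb Z}$ unchanged. It preserves the measure, since the law of this labeling depends only on the orbit. For the identity arrangement we get $\Sigma(\tau)$. Write $\approx$ for isomorphism by a map preserving $z$.

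We have $\phi(y,w)=(y-a,\Phi(w))$, where by equivariance $\Phi$ depends only on the orbit of $y$. For almost every orbit, $\Phi$ is an isomorphism between the two probability spaces of labelings. The map $(z,w\circ f)\mapsto(z,\Phi(w)\circ(f-a))$ therefore shows that
\begin{equation}\label{pull}
\Sigma_f(\tau)\approx\Sigma_{f-a}(\tau').
\end{equation}

If $f$ and $f'$ are adjacent, then $\Sigma_f(\tau)\approx\Sigma_{f'}(\tau)$, for the following reasons.
\begin{itemize}
\item Under (g.1), the two systems are equal, because $\tau$ is symmetric.
\item Under (g.2), $\Sigma_{f-a}(\tau')=\Sigma_{f'-a}(\tau')$ because $\tau'$ is symmetric, and (\ref{pull}) applies.
\item Under (g.3), $f(z)$ and $f'(z)$ have the same orbit, and $(z,w\circ f)\mapsto(z,w\circ f')$ is an isomorphism.
\end{itemize}
Theorem 4.1 and (\ref{pull}) now give
$$\Sigma(\tau)\approx\Sigma_r(\tau)\approx\Sigma_{r-a}(\tau').$$
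The map $r-a$ is $z\mapsto-1-z$, which replaces each digit $z_n$ by $\beta-1-z_n$. It carries blocks of $\bO$ onto blocks of $\bO$. Hence $\Sigma_{r-a}(\tau')=\Sigma(\tau')$, and (b) holds.

{\it Part 2: (b) implies (c).} The $n$-block of a path $\omega$ with address $z$ consists of the paths $T^i\omega$ with $0\leq z^{(n)}+i<\beta^n$. So an isomorphism preserving addresses preserves blocks.

{\it Part 3: (c) implies (a).} For a hierarchy $\bX$, form $\bX^Q$ with $Q(b)$ the set of all orderings. Let $\hat T(\bX)$ be the transformation of $\bX^Q$ given by the new address. No address on $\bX$ is used in this construction, so isomorphic hierarchies give isomorphic transformations $\hat T$.

On $\bX_\tau^Q$ we have the old address as well as the new one. A point is specified by the sequence of triples $(i,x,g)$, one for each $n$. Here $i$ is the old position of the point in its $n$-block, $x$ is the string on that block in the old order, and $g\in G_n$ takes old positions to new ones. These three objects are independent, $i$ and $g$ are uniform, and $x$ has law $\tau_n$. Interchanging the old and new orders replaces the triple by $(gi,gx,g^{-1})$, which has the same law because $\tau$ is symmetric. So the interchange is an isomorphism between the transformations given by the two addresses. By Lemma 2.2,
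$$\hat T(\bX_\tau)\cong\Sigma(\tau)\times B_s$$
for some finite $s$. Likewise $\hat T(\bX_{\tau'})\cong\Sigma(\tau')\times B_{s'}$. If (c) holds, these products are isomorphic. Also $\Sigma(\tau)$ and $\Sigma(\tau')$ have equal entropy by Lemma 2.1(c), so $s=s'$. Now (f.3) gives (a).

\subsection{Proofs of Theorems 1.4 and 1.5}

{\bf Lemma 5.1.} {\it Let $\bX$ be an ergodic hierarchy of finite entropy, and let $0<s\leq c_\beta$. There is a symmetric source $\tau$ with $\bX_{\bar\tau}\cong\bX$ and $\bX_\tau\cong\bX\times B_s$.}

{\it Proof.} Fix an address $z$ and a finite generator $\xi$ of $T_z$, which exists by Krieger's theorem \cite{krieger}. Choose $m\geq1$ and $t\in[0,1]$ such that
$$s=c_\beta\big(\beta^{-m}+t(1-\beta^{-m})\big),$$
and choose $S\in{\cal F}_m$ of measure $t$. Let $j(x)$ be the least $j\geq m$ with $z_j(x)\neq0$. Define a function with values in a finite alphabet $A$ by
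$$\ell=\big(\xi_m^z,\;z_m,\;z_{j+1},\;{\bf 1}_S\cdot z^{(m)}\big).$$
It is one-to-one on each $m$-block in $S$ and constant on every other $m$-block.

For $n\geq m$, the type $\bar\ell_n$ determines $z_n$. This is clear for $n=m$. For $n>m$, use the induction hypothesis to find the child with $z_{n-1}=1$, and then descend through children with digit $0$ to level $m$. There $j=n-1$, and the third entry of $\ell$ is $z_n$. It follows that the children of a block of level greater than $m$ have distinct types, and that $\bar\ell_n$ determines $\xi_n^z$.

The laws of the $\bar\ell_n$ form a source on $\bar D_\beta(A)$. Let $\tau$ be the symmetric source having it as type source. Send $x$ to the path through the vertices $\bar\ell_n(x)$. The edge between two consecutive vertices is either unique or one of $\beta$ parallel edges. In the latter case take the edge with index $z_n(x)$. This defines a factor map $\bX\to\bX_{\bar\tau}$. It determines $z$ and all the strings $\xi_n^z$, so it is an isomorphism.

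The number of strings in the type $\bar\ell_n(x)$ is $(\beta!)^N$, where $N$ counts the blocks in $[x]_n$ whose children have distinct types. Therefore
$$H_\infty(\tau)-H_\infty(\bar\tau)=\log(\beta!)\Big(t\sum_{k=1}^m\beta^{-k}+\sum_{k>m}\beta^{-k}\Big)=s.$$
Lemma 2.3 completes the proof.

{\it Proof of Theorem 1.4.} By (f.2), $\bX_\mu\cong\bX\times B_s$ for some $\bX$ and some $s>0$. Absorbing part of $B_s$ into $\bX$, we may assume $s\leq c_\beta$. Lemma 5.1 then provides $\tau$. The other assertions follow from Theorem 1.3.

{\it Proof of Theorem 1.5.} Each of the two conditions implies $H_\infty(\tau)=H_\infty(\tau')$, so assume this equality. By Lemma 2.3, $\bX_\tau\cong\bX_{\bar\tau}\times B_s$ and $\bX_{\tau'}\cong\bX_{\bar\tau'}\times B_s$ with the same $s$. By Theorem 3.1, these hierarchies are isomorphic if and only if $\bX_{\bar\tau}\cong\bX_{\bar\tau'}$. Apply Theorem 1.3. The last assertion is contained in Lemma 5.1.

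\section{Bernoulli Criterion and Grid Sources}

\subsection{Proof of Theorem 1.6}

{\it Part (a).} On $\bO[\tau]$, let ${\cal G}_N$ be the sigma-field generated by $z$ and the labels outside $[z]_N$. The letter $X_0$ and a finite generator of the odometer together form a finite generator of $\Sigma(\tau)$. The Pinsker sigma-field is the remote past of this generator \cite{rokhlin}, so it is contained in every ${\cal G}_N$.

By symmetry, the conditional law of $X_N$ given ${\cal G}_N$ is $G_N$-invariant. For $n\leq N$, the strings on the $n$-blocks in $[z]_N$ therefore all have the same conditional law. Hence, for any real function $f$ on $A^{\beta^n}$,
$$E[f(X_n)\mid{\cal G}_N]=E[E_Nf(X_n)\mid{\cal G}_N].$$
By ergodicity this tends to $Ef(X_n)$ in $L^1$ as $N\to\infty$. Let $F$ be bounded and Pinsker measurable, with $E[F\mid z]=0$. For bounded $g$, conditioning on ${\cal G}_N$ and letting $N\to\infty$ gives
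$$E[F\,g(z)f(X_n)]=E[F\,g(z)]\,Ef(X_n)=0.$$
The products $g(z)f(X_n)$ span a dense subspace of $L^2$, so $F=0$. Thus the Pinsker factor is contained in the odometer. The odometer has entropy zero, so the two are equal.

{\it Part (b).} Let $s=H_\infty(\tau)$, and let $\iota$ be a memoryless source of entropy $s$. The system $\Sigma(\tau)$ has the stated product form if and only if it is isomorphic to $\Sigma(\iota)$. By Theorem 1.3 and Lemma 2.3, this is equivalent to $\bX_{\bar\tau}\times B_s\cong\bO\times B_s$. By Theorem 3.1, it is equivalent to $\bX_{\bar\tau}\cong\bO$.

\subsection{Proof of Theorem 1.7}

We use Vershik's standardness criterion \cite{vershik95,vershik17}: an ergodic hierarchy is isomorphic to $\bO$ if and only if $E\rho(\bar\xi_n(x),\bar\xi_n(x'))\to0$ for every finite-valued $\xi$, where $x,x'$ are independent.

Let $\mu$ be the type source of $\tau^\theta$, and let $k$ be the dimension of the grid. Identify the types which occur with vertices of the complexes, so that $\mu_n=p_{\theta|K_n}$. This distribution has at most $k+1$ atoms, so $H_\infty(\mu)=0$. By Lemma 2.3 and Theorem 1.6(b), it remains to show that $\mu$ is ergodic and standard.

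{\it Part 1: Ergodicity.} For a vertex $v$ of $K_n$, the function $x\mapsto p_{x|K_n}(v)$ is continuous, and it is affine on each simplex of $K_N$ for $N\geq n$. Since each vertex $x$ is the average of $M(x)$, induction on $N$ gives
$$P_\mu(X_n=v\mid{\cal F}_N)=p_{X_N|K_n}(v).$$
The mesh tends to zero, so $X_N\to\theta$ and the right side tends to $\mu_n(v)$. Each initial path ending at $v$ has $\beta^{-n}$ times this conditional probability. Thus $\bigcap_N{\cal F}_N$ is independent of every cylinder set, and so it is trivial.

{\it Part 2: Standardness.} Let $X_n,X_n'$ be the vertices of two independent paths. Then $\Pr\{X_n=X_n'\}\geq1/(k+1)$ for every $n$, so the paths meet infinitely often with positive probability. This event belongs to $\bigcap_n({\cal F}_n\otimes{\cal F}_n)$, which is trivial by Part 1. So it has probability one.

By approximation, it suffices to check the criterion for $\xi$ depending on the first $m$ edges. For $n\geq m$, the distance in the criterion is then a function $d_n(X_n,X_n')\leq1$, and $d_n(v,v)=0$. Matching the children of $v$ and $v'$ by a uniform random bijection shows that
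$$d_{n+1}(v,v')\leq\beta^{-2}\sum_{i,j}d_n(v[i],v'[j]),$$
where $v[i]$ is the lower end of edge number $i$ into $v$. By induction,
$$E\,d_n(X_n,X_n')\leq\Pr\{X_l\neq X_l'\mbox{ for all }m\leq l\leq n\}.$$
The right side tends to zero, and the proof is complete.

{\bf Remarks.}
\begin{itemize}
\item Take $\beta=2$ and the dyadic grid on $[0,1]$. For $n\geq1$, the vertex $i/2^n$ has children of distinct types exactly when $i$ is odd. This has probability $2\,{\rm dist}(2^{n-1}\theta,{\mathbb Z})$. Counting strings as in Lemma 5.1 gives
$$H_\infty(\tau^\theta)=\sum_{n\geq0}2^{-n}\,{\rm dist}(2^n\theta,{\mathbb Z}).$$
This is Takagi's function, the curve plotted in \cite{kieffer}. By Theorem 1.7, its level sets are exactly the isomorphism classes in this family.
\item The non-Bernoulli case of Theorem 1.6(b) occurs. The dyadic filtration of the $[T,T^{-1}]$ endomorphism is ergodic and has entropy zero, and it is not standard \cite{hh}. Lemma 5.1 turns it into a symmetric source whose Pinsker factor is the odometer, but whose system is not the product of the odometer and a Bernoulli shift.
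\end{itemize}

\end{document}
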